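# Solving Implicit Differentiation with Ternary Spikes in the Optimal Number of Time Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback spiking neural networks can be trained by a backward stage that communicates only through spikes. The SPIDE theorem of Xiao et al. (2023) states that, under a spectral-norm condition, the firing rates of ternary neurons converge to an equilibrium. Under further conditions on row sums and inputs, this equilibrium solves implicit differentiation. The theorem gives no rate, and a plain firing rate cannot guarantee an error below order $1/T$ after $T$ steps. In this paper, we keep the connections, the ternary spikes and the local weight update, change the firing rule and the readout weights, and determine the optimal rate. For $n$ neurons and layer norms at most $\kappa<1$, root-mean-square error $\varepsilon$ takes
$$\Theta\!\left(\frac{\log(1/\varepsilon)}{1-\kappa}\cdot\frac{\log\Lambda}{\log\log\Lambda}\right)\ \text{time steps},\qquad \Lambda=\min\{n,1/\varepsilon\},$$
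when $\kappa\ge1/2$ and $\Lambda$ exceeds a fixed polynomial in the depth and the first factor. The lower bound holds for every deterministic method that accesses the weights by sending ternary spikes along the backward connections. In particular, the best error attainable uniformly in the width is $\exp(-\Theta(\sqrt{(1-\kappa)T\log T}))$. Integrate-and-fire neurons with scheduled thresholds come within a factor $\log\log\Lambda$ of the optimal time. Without clipping, they converge to the exact gradient whenever the spectral radius is below one.

## 1. Introduction

Spiking neural networks (SNNs) replace real-valued messages by discrete events, which makes them attractive for low-power hardware. To obtain the same benefit in training, gradients must also be carried by spikes. For feedback SNNs, the gradient at an equilibrium is determined by a linear system (Xiao et al., 2021). The SPIDE method (Xiao et al., 2023) solves this system with ternary spikes sent along the transposed connections.

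The convergence theorem of SPIDE has two limitations. First, it identifies the limit with the gradient only under $\infty$-norm conditions, and the $\infty$-norm of a weight matrix can exceed its spectral norm by a factor $\sqrt n$. Second, it does not bound the number of time steps, which determines the latency of training. Rates of order $1/T$ are known for related averaging dynamics, and a better analysis cannot go further, because an average of $T$ spikes is a multiple of $1/T$.

Weighting spikes by their position in time removes this obstacle, but another one remains. Under a spectral-norm condition, the corrections needed by different neurons can have very different magnitudes, while all spikes of a layer at one time step have the same amplitude. In this work, we determine the cost of this mismatch up to constant factors. Our contributions are:

1. We show that ternary integrate-and-fire (IF) neurons with scheduled thresholds reach the SPIDE equilibrium with error $\exp(-\Omega(\sqrt T))$, uniformly in the width. Without clipping, they solve implicit differentiation under a spectral-radius condition alone (Theorem 1).
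2. We give a burst rule that covers $L$ binary orders of magnitude in $O(L/\log L)$ steps. It improves the error to $\exp(-\Omega(\sqrt{T\log T}))$ (Theorem 2).
3. We prove a matching lower bound, jointly in the accuracy, the width and the contraction factor, for single-layer and multi-layer networks (Theorem 3).

## 2. Related Work

**Convergence of firing rates.** Tang et al. (2017) prove convergence of spiking networks for sparse coding, and Chou et al. (2019) give polynomial rates for symmetric networks. Oh and Lee (2026) show that leaky neurons with time constant $\tau$ approach an $O(1/\tau)$ neighborhood of the equilibrium under a row-sum condition. The SPIDE dynamics can also be read as an inexact Frank–Wolfe iteration on a cube. Hough (2026) proves convergence of Frank–Wolfe for monotone variational inequalities. Harks (2026a,b) obtains last-iterate rates on polytopes, including $O(1/T)$ for a fixed affine strongly monotone problem. Table 1 compares these guarantees with ours.

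| Result | Condition | Error after $T$ steps |
|---|---|---|
| Xiao et al. (2023) | spectral norm, plus row sums for exactness | tends to zero |
| Harks (2026a,b) | strong monotonicity | $O(1/T)$ for a fixed affine problem |
| Oh and Lee (2026) | row sums | limiting bound $O(1/\tau)$ |
| **Theorem 1(b)** | spectral radius | $\exp(-\Omega(T/\log n))$ |
| **Theorems 2 and 3** | spectral norm | $\exp(-\Theta(\sqrt{T\log T}))$ over all widths, optimal |

*Table 1: Convergence guarantees, with the stability constants held fixed.*

**Weighted spikes and quantized iterations.** Time-dependent spike weights are used for feedforward inference by Kim et al. (2018) and Stöckl and Maass (2021). Lemma 1 is a ternary form of their coding. The digit recurrence of Ercegovac (1977) solves linear systems at an exponential rate when the row sums are small. Shrinking the quantization step along a convergent iteration appears in Tsitsiklis and Luo (1987), and Theorem 1 combines these ideas. Theorem 2 also uses error feedback (Seide et al., 2014; Richtárik et al., 2021).

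**Subset sums and lower bounds.** A lemma of Goemans shows that the signed subset sums of $m$ numbers occupy $O(m\log m)$ binary scales, and Goldmann showed that this order is attained (see Radzik, 1998). Lemmas 2 and 3 are versions of these two facts, which we prove in the form needed here. The construction in Lemma 2 is in the spirit of Lindström (1965) and Håstad (1994). Choosing a matrix adaptively against an algorithm is classical (Nemirovsky, 1992). To our knowledge, the matching bounds for ternary messages and the subspace construction in Lemma 4 are new.

## 3. Preliminaries

For $x\in\mathbb R^n$, let $\|x\|=\|x\|_2/\sqrt n$ be the root-mean-square norm. For matrices, $\|\cdot\|_2$ is the spectral norm.

### 3.1. Ternary Spiking Neurons

A ternary neuron with potential $u$ and threshold $\theta$ emits $s=\operatorname{sign}(u)$ if $|u|>\theta$, and $s=0$ otherwise. It then resets to $u-2\theta s$. We call $2\theta$ the amplitude of the spike. SPIDE uses $\theta=1/2$ throughout and realizes this neuron by two coupled binary neurons.

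### 3.2. Background about SPIDE

Consider $N\ge1$ layers with $n$ neurons in total. Let $F^l$ be the forward weights, $W^1$ the feedback weights, $M^l$ the masks from the forward stage, and $V_u$ the forward reset size. Put
$$G_l=(M^{l+1}F^{l+1})^\top/V_u\quad(l<N),\qquad G_N=(M^1W^1)^\top/V_u.$$
Define the *block-cyclic* matrix $A$ by $(Ax)^l=G_lx^{l+1}$, where layer $N+1$ means layer $1$. Let $g$ be the loss gradient, supported on layer $N$. Implicit differentiation amounts to solving
$$\beta=A\beta+g. \tag{1}$$

Let $\phi$ clip coordinate $i$ to $[-R_i,R_i]$, where $0<R_i\le R$ and $R\in[1,\infty]$. Define
$$f(x)=\phi(Ax+g),\qquad \beta^*=f(\beta^*). \tag{2}$$
Theorems 1 and 2 of Xiao et al. (2023) concern $R_i=1$. They state that the average firing rates converge to $\beta^*$ if $\prod_l\|G_l\|_2\le\gamma<1$. They also state that $\beta^*$ solves (1) if, in addition, $\|G_l\|_\infty\le\lambda<1$ for all $l$ and $\|g\|_\infty\le1-\lambda^N$.

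**Multi-layer structure.** The product condition reduces to a bound on $\|A\|_2$. Take $\gamma>0$ and choose positive $\gamma_l\ge\|G_l\|_2$ with product $\gamma$. Set
$$\kappa=\gamma^{1/N},\qquad \omega_{l+1}=\omega_l\gamma_l/\kappa,\qquad \max_l\omega_l=1.$$
This recursion is consistent around the cycle. Multiplying the variables of layer $l$ by $\omega_l$ replaces $G_l$ by $\omega_lG_l/\omega_{l+1}$, whose norm is at most $\kappa$. The clipping levels are multiplied by $\omega_l$ too.

Thus one scalar gain per layer gives $\|A\|_2\le\kappa$. Accuracy $\varepsilon\min_l\omega_l$ in the new variables gives accuracy $\varepsilon$ in the old ones. Our upper bounds therefore cover every network in the SPIDE theorems.

**Normalization.** We assume $\|\beta^*\|\le1$. This is automatic when $R=1$, and without clipping it only fixes the scale of the loss. When $\|A\|_2<1$, the fixed point in (2) is unique. It equals the solution of (1) exactly when that solution lies in the clipping box.

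## 4. Spike-based Implicit Differentiation in Optimal Time

We first introduce two firing rules in Section 4.1 and use them to solve implicit differentiation in Section 4.2. Section 4.3 gives the lower bound, and Section 4.4 summarizes the pipeline.

### 4.1. Ternary Neurons with Scheduled Amplitudes

Spikes $s[t]\in\{-1,0,1\}^n$ at step $t$ carry a common amplitude $a_t$, fixed in advance. Each neuron keeps its own coordinate of
$$x=\sum_t a_ts[t],\qquad y=g+\sum_ta_tAs[t]=g+Ax. \tag{3}$$
The vector $x$ replaces the average firing rate. Each neuron can evaluate its coordinate of $f(x)=\phi(y)$ locally.

Time is divided into *frames*. In each frame, a neuron holds a number $v$ and emits spikes whose weighted sum $q(v)$ approximates it.

**Lemma 1 (IF rule).** *Let $\Delta>0$ and $|v|\le3^m\Delta$. Start a ternary IF neuron at potential $v$ and run it without input at thresholds $3^{m-1}\Delta,\dots,3\Delta,\Delta$. Then $|v-q(v)|\le\Delta$, and the neuron emits at most $\log_3(1+3|v|/\Delta)$ nonzero spikes.*

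An iteration only needs each correction to constant relative accuracy. This can be achieved in fewer steps.

**Lemma 2 (burst rule).** *Let $\Delta>0$ and $L\ge2$. There are a frame of at most $24L/\log_2L$ fixed amplitudes and a rule assigning a ternary spike train to each $v$ with $|v|\le2^L\Delta$, such that*
$$|v-q(v)|\le\max\{|v|/4,\ \Delta\}.$$

The proofs are in Appendices A and B.

### 4.2. Solving Implicit Differentiation with Spikes

Let $x_k$ be the readout after $k$ frames, with $x_0=0$. We first use the IF rule in the iteration
$$x_{k+1}=x_k+q_k\big(f(x_k)-x_k\big). \tag{4}$$
Without clipping, $f(x_k)-x_k$ is the potential left by the previous frame plus the synaptic input received during it. So (4) is then an IF network with initial potential $g$, in which recurrent input is delivered at the end of each frame.

**Theorem 1.** *Let $0<\kappa<1$, and assume one of the following:*

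*(a) $\|A\|_2\le\kappa$, in which case put $\Gamma=1$;*

*(b) there is no clipping, and $\|A^j\|_2\le\Gamma\kappa^j$ for all $j\ge0$.*

*There is a threshold schedule, depending only on $n,R,\kappa,\Gamma$, such that (4) satisfies*
$$\|x_k-\beta^*\|\le\Gamma\Big(\frac{1+\kappa}2\Big)^k.$$
*For every $\varepsilon\in(0,1)$, it reaches error $\varepsilon$ within*
$$\left\lceil\frac{2\ln(\Gamma/\varepsilon)}{1-\kappa}\right\rceil\left\lceil\log_3\frac{6\Gamma\min\{\sqrt n,R/\varepsilon\}}{1-\kappa}\right\rceil$$
*time steps. In each frame, the average number of nonzero spikes per neuron is at most $\log_3(1+12\Gamma/(1-\kappa))$.*

The proof is in Appendix A. The power bound in (b) holds for some $\Gamma$ and $\kappa<1$ exactly when the spectral radius of $A$ is below one. In case (b), the limit always solves (1).

For the burst rule, we halve each correction and carry the unsent part $u_k$ into the next frame. Starting from $u_0=0$, let
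$$v_k=u_k+\tfrac12\big(f(x_k)-x_k\big),\qquad x_{k+1}=x_k+q_k(v_k),\qquad u_{k+1}=v_k-q_k(v_k). \tag{5}$$
This makes relative accuracy $1/4$ sufficient, however close $\kappa$ is to one.

**Theorem 2.** *Let $\|A\|_2\le\kappa<1$. There is a schedule of burst rules, depending only on $n,R,\kappa$, such that (5) satisfies*
$$\|x_k-\beta^*\|^2\le2\Big(1-\frac{1-\kappa}8\Big)^k.$$
*For every $\varepsilon\in(0,1)$, it reaches error $\varepsilon$ within*
$$\left\lceil\frac{16\ln(\sqrt2/\varepsilon)}{1-\kappa}\right\rceil\frac{24L}{\log_2L}\quad\text{time steps},\qquad L=\log_2\frac{24\min\{\sqrt n,R/\varepsilon\}}{\sqrt{1-\kappa}}.$$

The proof is in Appendix B.

### 4.3. Optimality of the Number of Time Steps

A *ternary protocol* is a deterministic algorithm that knows $g$ and the parameters $n,N,\kappa,\varepsilon$, and accesses $A$ only as follows. In each time step, for each layer in turn, it chooses a ternary vector $s$ supported on that layer and observes $As$ exactly. At the end, it outputs a vector in $\mathbb R^n$.

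Every choice, including the output, may be an arbitrary function of all earlier observations. The model therefore allows arbitrary neuron dynamics, global coordination, adaptive amplitudes and nonlinear readouts. It includes SPIDE and both methods above.

Let $\mathcal C(n,N,\kappa)$ consist of the pairs $(A,g)$ on $N$ layers of equal width $n/N$ such that $A$ is block-cyclic, $g$ is supported on layer $N$, and
$$\|A\|_2\le\kappa,\qquad\|g\|_\infty\le1,\qquad\|(I-A)^{-1}g\|_\infty\le1.$$
These instances satisfy the convergence hypothesis of SPIDE, and their SPIDE equilibrium solves (1). Let $T^*(n,N,\kappa,\varepsilon)$ be the least number of steps in which a ternary protocol achieves error at most $\varepsilon$ on the whole class.

**Theorem 3.** *There are absolute constants $c,C,\Lambda_0>0$ with the following property. Let $1/2\le\kappa<1$, and put*
$$J=\frac{\ln(1/\varepsilon)}{1-\kappa},\qquad\Lambda=\min\{n,1/\varepsilon\}.$$
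*If $\Lambda\ge\max\{\Lambda_0,(NJ)^{20}\}$, then*
$$cJ\frac{\ln\Lambda}{\ln\ln\Lambda}\ \le\ T^*(n,N,\kappa,\varepsilon)\ \le\ CJ\frac{\ln\Lambda}{\ln\ln\Lambda}.$$

The proof is in Appendix C. Some lower bound on the width is necessary, since $n/N$ steps reveal all of $A$. Real-valued fixed-point iteration needs at most $\lceil J\rceil$ steps, so the remaining factor is due to the use of spikes. For $\kappa=\gamma^{1/N}\ge1/2$, the quantity $J$ has order $N\ln(1/\varepsilon)/\ln(1/\gamma)$. The dependence on depth is therefore also determined.

**Corollary 4.** *Fix $N$ and $\kappa\in[1/2,1)$. For all sufficiently large $T$, the best error that ternary protocols can guarantee in $T$ steps on $\mathcal C(n,N,\kappa)$, uniformly in $n$, is*
$$\exp\Big(-\Theta\big(\sqrt{(1-\kappa)T\ln T}\big)\Big),$$
*with absolute implied constants.*

*Proof.* Put $X=\ln(1/\varepsilon)$. For small $\varepsilon$, apply Theorem 2 with $R=1$ for every $n$, and Theorem 3 for some $n\ge1/\varepsilon$. They give $\sup_nT^*=\Theta\big(X^2/((1-\kappa)\ln X)\big)$. Inverting this relation proves the claim. ∎

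### 4.4. Details and Training Pipeline

The forward stage and its masks are those of SPIDE. Each frame of the backward stage has three parts:

1. Each neuron computes the number to be encoded, using (4) or (5).
2. It emits the corresponding spike train along the transposed connections.
3. It accumulates its own spikes in $x$ and its incoming spikes in $y$, as in (3).

The final readout replaces the backward firing rate in the local update. For example, the estimate of $\nabla_{F^l}\mathcal L$ is $M^lx^l(\alpha^{l-1})^\top/V_u$, where $\alpha^{l-1}$ is the forward firing rate. The backward stage contributes a Frobenius error of at most $\|x^l-\beta^l\|_2\|\alpha^{l-1}\|_2/V_u$, where $\beta$ solves (1).

## 5. Comparison with Constant Thresholds

Two examples show that our guarantees require a change to the original backward stage.

**Accuracy.** Take $N=1$, $A=0$ and $g_i=1/(2T)$ for all $i$. Every unweighted average of $T$ ternary vectors has error at least $1/(2T)$. Plain firing rates therefore need $\Omega(1/\varepsilon)$ steps in the worst case. For fixed $\kappa$ and $R$, Theorem 2 needs $O(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ steps at every width.

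**Range of validity.** Take
$$A=\begin{pmatrix}6&-4\\9&-6\end{pmatrix},\qquad g=\begin{pmatrix}0.6\\0.9\end{pmatrix}.$$
Then $A^2=0$ and $Ag=0$, so (1) has the solution $g\in(-1,1)^2$. With threshold $1/2$, both SPIDE neurons fire at the first step. They then receive $(2.6,3.9)$ at every step and fire forever, so their rates equal $(1,1)$. The method of Theorem 1(b) converges to $g$.

## 6. Conclusion

In this work, we strengthen the guarantee that ternary spikes can solve implicit differentiation. Scheduled amplitudes remove the row-sum conditions, and under the spectral-norm condition we determine the optimal number of time steps up to constant factors.

The results have several limitations. The optimal burst rule uses a table of spike patterns and is not an IF neuron. Both methods assume exact local accumulation. The lower bound has large constants, and it does not cover randomized protocols or other forms of access to the weights. We report no experiments, so the effect on training at practical sizes remains to be measured.

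## Appendix A. Proof of Theorem 1

*Proof of Lemma 1.* If $|u|\le3\theta$, then one step at threshold $\theta$ leaves $|u|\le\theta$. Induction gives the error bound.

A step never increases $|u|$, so spikes occur only at thresholds $3^i\Delta<|v|$. If there are $j\ge1$ such thresholds, then $3^j<3|v|/\Delta$. This gives the spike bound. ∎

*Proof of Theorem 1.* Put
$$\rho=\frac{1+\kappa}2,\qquad\Delta_k=(\rho-\kappa)\rho^k,\qquad H_k=\min\{3R,\ 2\Gamma\sqrt n\,\rho^k\}.$$
Frame $k$ uses Lemma 1 with $\Delta=\Delta_k$ and $m=\lceil\log_3(H_k/\Delta_k)\rceil$.

Let $\xi_j=x_{j+1}-f(x_j)$. We prove by induction that $\|\xi_j\|_\infty\le\Delta_j$. Suppose that this holds for $j<k$, and note that
$$\kappa^k+\sum_{j<k}\kappa^{k-1-j}\Delta_j=\rho^k.$$
In case (a), $f$ is $\kappa$-Lipschitz. In case (b),
$$x_k-\beta^*=-A^k\beta^*+\sum_{j<k}A^{k-1-j}\xi_j,$$
and $f(x_k)-\beta^*$ has the same expansion with every power raised by one. In both cases,
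$$\|x_k-\beta^*\|\le\Gamma\rho^k,\qquad\|f(x_k)-\beta^*\|\le\Gamma\kappa\rho^k.$$

Hence $v=f(x_k)-x_k$ satisfies $\|v\|\le2\Gamma\rho^k$. If $R<\infty$, the induction hypothesis also gives $\|x_k\|_\infty\le2R$, so $\|v\|_\infty\le3R$. Thus $\|v\|_\infty\le H_k$, and Lemma 1 yields $\|\xi_k\|_\infty\le\Delta_k$.

Let $K$ be the least integer with $\Gamma\rho^K\le\varepsilon$. Then $K\le\lceil2\ln(\Gamma/\varepsilon)/(1-\kappa)\rceil$. For $k<K$ we have $\rho^k>\varepsilon/\Gamma$, so
$$\frac{H_k}{\Delta_k}\le\frac{6\Gamma\min\{\sqrt n,R/\varepsilon\}}{1-\kappa}.$$
This proves the time bound. By Lemma 1 and Jensen's inequality, the average spike count in frame $k$ is at most
$$\log_3(1+3\|v\|/\Delta_k)\le\log_3\big(1+12\Gamma/(1-\kappa)\big).\qquad∎$$

## Appendix B. Proof of Theorem 2

*Proof of Lemma 2.* By scaling, take $\Delta=1$. Let $p\ge1$ be the least integer with $\ell:=2^p(1+p/2)\ge L$. Minimality gives $2^p<4L/(p+1)$, and $L\le4^p$ gives $p\ge\frac12\log_2L$. Hence $2^p\le8L/\log_2L$.

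Index $2^p$ time steps by $t\in\{-1,1\}^p$. For $S\subseteq\{1,\dots,p\}$, write $\chi_S(t)=\prod_{i\in S}t_i$. List the subsets in order of nondecreasing size as $S_1=\emptyset,S_2,\dots$, and set
$$w_{S_1}=1,\qquad w_{S_i}=2^{|S_i|+1}w_{S_{i-1}},\qquad a_t=2^{-p}\sum_Sw_S\chi_S(t).$$
The sign of a negative amplitude can be absorbed into the spike. Consecutive weights have ratio at least $4$, so $\sum_{S'\subseteq S}w_{S'}\le\frac43w_S$.

For $I\subseteq S$, consider the ternary spike train
$$\sigma_{S,I}(t)=\chi_S(t)\prod_{i\in I}\frac{1+t_i}2=2^{-|I|}\sum_{I'\subseteq I}\chi_{S\setminus I'}(t).$$
Orthogonality of the functions $\chi_S$ gives
$$\sum_ta_t\sigma_{S,I}(t)=2^{-|I|}\sum_{I'\subseteq I}w_{S\setminus I'}\ \in\ \big[1,\tfrac43\big]\cdot2^{-|I|}w_S.$$
As $S$ and $|I|$ vary, the numbers $2^{-|I|}w_S$ run through consecutive powers of two, starting at $1$. There are $\sum_S(|S|+1)=\ell$ of them. We can therefore transmit values $\pm\lambda_j$ with
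$$\lambda_0=1,\qquad 2^j\le\lambda_j\le\tfrac432^j\qquad(0\le j<\ell).$$

Given $|v|\le2^\ell$, send nothing if $|v|<1$. Otherwise, send $\operatorname{sign}(v)\lambda_j$ for the largest $\lambda_j\le|v|$. In the latter case $|v|\le\frac83\lambda_j$, so the remainder has magnitude at most $\frac58|v|$.

Apply this procedure three times, each time to the current remainder. Since $(5/8)^3<1/4$, the final remainder has magnitude at most $\max\{|v|/4,1\}$. The frame has $3\cdot2^p$ steps. ∎

*Proof of Theorem 2.* Put
$$\mu=1-\kappa,\qquad\rho=\sqrt{1-\mu/8},\qquad\Delta_k=\rho^k\sqrt{\mu/32},\qquad H_k=\min\{3R,\sqrt{2n}\,\rho^k\}.$$
Frame $k$ uses the construction of Lemma 2 with parameters $\Delta_k$ and $\log_2(H_k/\Delta_k)\ge3$. Define
$$e_k=x_k+u_k-\beta^*,\qquad V_k=\|e_k\|^2+4\|u_k\|^2.$$
We prove by induction that
$$V_k\le\rho^{2k},\qquad\|u_k\|_\infty\le R,\qquad\|x_k+u_k\|_\infty\le2R. \tag{6}$$
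These inequalities hold at $k=0$. Assume them at $k$ and drop that index. Write $z=x-\beta^*$ and $r=f(x)-x$. Then $e=z+u$ and $\|z+r\|\le\kappa\|z\|$.

*The value $v$ is in the range of the burst rule.* Since $\|r\|\le2\|z\|$,
$$\|v\|\le\|u\|+\|z\|\le\|e\|+2\|u\|\le\sqrt{2V}\le\sqrt2\rho^k. \tag{7}$$
Also $v=\frac32u+\frac12(f(x)-(x+u))$, so $\|v\|_\infty\le3R$. Thus $\|v\|_\infty\le H_k$, and Lemma 2 applies. It gives $\|u_{k+1}\|_\infty\le\max\{3R/4,\Delta_k\}\le R$. The identity
$$x_{k+1}+u_{k+1}=\tfrac12\big((x+u)+u+f(x)\big)$$
gives the last inequality of (6) at $k+1$.

*The bound on $V$ propagates.* Use the inner product associated with $\|\cdot\|$. From $\|z+r\|^2\le(1-\mu)\|z\|^2$, we get
$$\langle z,r\rangle\le-\tfrac12\|r\|^2-\tfrac\mu2\|z\|^2.$$
Moreover, $e_{k+1}=e+r/2$ and $\langle u,r\rangle\le2\|u\|^2+\frac18\|r\|^2$. Therefore
$$\|e_{k+1}\|^2\le\|e\|^2-\tfrac18\|r\|^2-\tfrac\mu2\|z\|^2+2\|u\|^2.$$
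Lemma 2 also gives
$$4\|u_{k+1}\|^2\le\tfrac14\|u+r/2\|^2+4\Delta_k^2\le\tfrac12\|u\|^2+\tfrac18\|r\|^2+4\Delta_k^2.$$
Add these inequalities and use $\|z\|^2\ge\frac12\|e\|^2-\|u\|^2$. We obtain
$$V_{k+1}\le(1-\tfrac\mu4)\|e\|^2+3\|u\|^2+4\Delta_k^2\le(1-\tfrac\mu4)V_k+\tfrac\mu8\rho^{2k}\le\rho^{2k+2}.$$
This completes the induction. By (7), $\|x_k-\beta^*\|\le\sqrt2\rho^k$.

*Counting steps.* The least $K$ with $\sqrt2\rho^K\le\varepsilon$ is at most $\lceil16\ln(\sqrt2/\varepsilon)/\mu\rceil$. For $k<K$,
$$H_k/\Delta_k\le8\mu^{-1/2}\min\{3R/\varepsilon,\sqrt n\}\le2^L.$$
The frame length constructed in Lemma 2 is nondecreasing in its range parameter. Each of these frames therefore has at most $24L/\log_2L$ steps. ∎

## Appendix C. Proof of Theorem 3

The upper bound is Theorem 2 with $R_i=R=1$. Indeed, $1/(1-\kappa)\le J\le\Lambda^{1/20}$, so $L=O(\ln\Lambda)$.

For the lower bound, we first construct subspaces whose vectors have their energy spread over more scales than a few ternary vectors can represent. We then answer the protocol's queries with vectors from these subspaces. Inner products and distances in this appendix are Euclidean.

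### C.1. Scales of short spike trains

**Lemma 3.** *For $c\in\mathbb R^m$, the numbers $|\langle c,\sigma\rangle|$ with $\sigma\in\{-2,\dots,2\}^m$ meet at most $4m\log_2(6m)$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

*Proof.* Suppose that they meet $\nu\ge1$ intervals. Take every second one and change signs if needed. This gives $\sigma_1,\dots,\sigma_q$, with $q=\lceil\nu/2\rceil$, such that $\langle c,\sigma_1\rangle>0$ and $\langle c,\sigma_{i+1}\rangle\ge2\langle c,\sigma_i\rangle$. So the polyhedron
$$\{c':\ \langle c',\sigma_1\rangle=1,\ \ \langle c',\sigma_{i+1}-2\sigma_i\rangle\ge0\ \text{ for }i<q\}$$
is nonempty.

A minimal face of this polyhedron is the solution set of a subsystem of equalities. The coefficients are integers of magnitude at most $6$. By Cramer's rule, the face contains a point $c'$ with $\|c'\|_\infty\le m!\,6^m\le(6m)^m$. Hence
$$2^{q-1}\le\langle c',\sigma_q\rangle\le2m(6m)^m.$$
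It follows that $2^q\le(6m)^{2m}$, which proves the lemma. ∎

### C.2. Subspaces that are hard to approximate

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $b,m,\ell,d$ be positive integers such that*
$$24m\log_2(6m)\le\ell\le d,\qquad h:=\Big\lfloor\frac b{2m4^\ell}\Big\rfloor\ge C_1d^3.$$
*For every subspace $U\subseteq\mathbb R^b$ of dimension at most $d$, there is an $m$-dimensional subspace $W\perp U$ such that every $w\in W$ satisfies:*

*(i) $\operatorname{dist}\big(w,\ U+\operatorname{span}(s_1,\dots,s_m)\big)^2\ge\|w\|_2^2/32$ for all $s_1,\dots,s_m\in\{-1,0,1\}^b$;*

*(ii) $\|w\|_\infty\le2\sqrt{d/h}\,\|w\|_2$.*

*Proof.* Choose disjoint coordinate blocks $S_{ij}$ of size $h4^j$, for $1\le i\le m$ and $1\le j\le\ell$. Their total size is at most $b$. Give each coordinate $p$ an independent uniform sign $\xi_p$. Let $w_i$ equal $2^{-j}\xi_p$ at $p\in S_{ij}$, and zero outside $\bigcup_jS_{ij}$. Each of its blocks has squared norm $h$, so $\|w_i\|_2^2=\ell h$.

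*Choice of signs.* For $(u,c)\in U\times\mathbb R^m$, put $\pi_p(u,c)=1$ if
$$|1-u_p-\langle c,\sigma\rangle|\le\tfrac12\quad\text{for some }\sigma\in\{-1,0,1\}^m,$$
and $\pi_p(u,c)=-1$ otherwise. On a block $S$, this pattern is determined by the signs of $2|S|3^m$ affine functions on a space of dimension at most $2d$.

A family of $Z$ affine functions on $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Zi\le(2Z+1)^D$ sign patterns, counting zero as a sign. Thus at most $(5|S|3^m)^{2d}$ patterns $\pi$ occur on $S$.

By Hoeffding's inequality, $\xi$ differs from a fixed pattern in fewer than $|S|/4$ places with probability at most $e^{-|S|/8}$. There are at most $d^2$ blocks, each of size at least $C_1d^3$, and $m\le d$. For large $C_1$, a union bound shows that the following holds with probability greater than $1/2$:
$$\text{on every block }S,\ \xi\text{ differs from every }\pi(u,c)\text{ in at least }|S|/4\text{ places}. \tag{8}$$

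Let $P_U$ be the orthogonal projection onto $U$. Independence and disjointness of supports give $\mathbb E\sum_i\|P_Uw_i\|_2^2\le\frac14\operatorname{tr}P_U\le d/4$. By Markov's inequality, we can fix signs that satisfy both (8) and
$$\sum_i\|P_Uw_i\|_2^2\le d. \tag{9}$$

*Distance estimate.* Let $\tilde w=\sum_i\alpha_iw_i$, and consider any approximation $u+\sum_tc_ts_t$ with $u\in U$ and ternary $s_t$. Fix $i$ with $\alpha_i\ne0$. For the block $S_{ij}$, put $a=\alpha_i2^{-j}$. Call the block *clear* if no number $|\langle c,\sigma\rangle|$ with $\sigma\in\{-2,\dots,2\}^m$ lies in $[|a|,3|a|]$.

A dyadic interval meets $[|a|,3|a|]$ for at most three values of $j$. By Lemma 3, at most $12m\log_2(6m)\le\ell/2$ of the blocks $S_{i1},\dots,S_{i\ell}$ fail to be clear.

At a coordinate $p$ of a clear block, the values $u_p+\langle c,\sigma\rangle$ with ternary $\sigma$ cannot come within $|a|/2$ of both $a$ and $-a$. Otherwise two of them would differ by an amount in $[|a|,3|a|]$. Consequently, if the approximation has error at most $|a|/2$ at $p$, then $\xi_p=\pi_p(u/a,c/a)$.

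By (8), the squared error on a clear block is therefore at least
$$\frac{|S_{ij}|}4\cdot\frac{a^2}4=\frac{\alpha_i^2h}{16}.$$
Summing over the clear blocks and over $i$ gives
$$\Big\|\tilde w-u-\sum_tc_ts_t\Big\|_2^2\ge\frac{\ell h\|\alpha\|_2^2}{32}=\frac{\|\tilde w\|_2^2}{32}. \tag{10}$$

*Projection.* Let $W=(I-P_U)\operatorname{span}(w_1,\dots,w_m)$ and $w=(I-P_U)\tilde w$. Since $w-\tilde w\in U$ and $\|w\|_2\le\|\tilde w\|_2$, inequality (10) proves (i).

Taking $c=0$ and $u=P_U\tilde w$ in (10), and using $\ell\ge32$, gives $\|w\|_2^2\ge h\|\alpha\|_2^2$. In particular, $\dim W=m$. Finally, (9) gives $\|w\|_\infty\le(\frac12+\sqrt d)\|\alpha\|_2$, which proves (ii). ∎

### C.3. The lower bound

**Parameters.** Put
$$b=n/N,\qquad\ell=\lfloor\tfrac1{10}\log_2\Lambda\rfloor,\qquad K=\lfloor J/1024\rfloor,\qquad d=3\ell K.$$
Let $m$ be the largest integer with $24m\log_2(6m)\le\ell$, and define $h$ as in Lemma 4. We have $J\ge\ln\Lambda$ and $N,J\le\Lambda^{1/20}$. For sufficiently large $\Lambda_0$, it follows that
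$$K\ge\frac J{2048},\qquad m=\Theta\Big(\frac{\ln\Lambda}{\ln\ln\Lambda}\Big),\qquad d\le\Lambda^{1/20}\ln\Lambda,\qquad h\ge\frac b{4m4^\ell}\ge\frac{\Lambda^{3/4}}{4m}\ge C_1d^3.$$
So Lemma 4 applies. It suffices to show that every protocol with $Km$ steps fails on some instance. Shorter protocols can be padded with zero queries.

Let $g$ equal $\sqrt\varepsilon$ on every coordinate of layer $N$, and zero elsewhere. Then $\|g\|_2=\sqrt{\varepsilon b}$.

**Answering the queries.** Divide time into $K$ phases of $m$ steps. Let $Q_k$ be the span of the queries in the first $k$ phases, with $Q_0=\{0\}$. Put $U_0=\operatorname{span}(g)$.

At the start of phase $k$, apply Lemma 4 to the part of $U_{k-1}$ in each layer $l$. Denote the resulting subspace by $W_k^l$, and let $W_k=\bigoplus_lW_k^l$. At the end of the phase, set
$$U_k=U_{k-1}+Q_k+W_k.$$
All these spaces are direct sums of their parts in the layers. For $k\le K$, each part of $U_k$ has dimension at most $1+2mk\le d$.

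During phase $k$, a query in the span of earlier queries is answered by linearity. For any other query, let $q$ be its normalized component orthogonal to the earlier queries. Suppose that it lies in layer $l$. Define $Aq$ to be $\kappa$ times an unused vector of a fixed orthonormal basis of $W_k^{l-1}$, where layer $0$ means layer $N$, and answer by linearity. There are enough basis vectors, because each layer makes $m$ queries per phase.

The spaces $W_k$ are mutually orthogonal. Hence $A/\kappa$ is an isometry on $Q_K$, and $A$ maps $E_k:=Q_k\cap Q_{k-1}^\perp$ into $W_k$.

**The residual decreases slowly.** We construct $x_k\in Q_k$ such that
$$r_k:=g-(I-A)x_k\in U_k,\qquad r_k\perp Q_k.$$
Start with $x_0=0$. Given $x_{k-1}$, let $z\in E_k$ solve $z=P_{E_k}(r_{k-1}+Az)$. A solution exists because the right side is a contraction in $z$. Set $x_k=x_{k-1}+z$, so that
$$r_k=r_{k-1}+Az-z\in U_k.$$
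This vector is orthogonal to $E_k$ by the choice of $z$. It is orthogonal to $Q_{k-1}$ because each of its three terms is.

Since $r_k\perp z$ and $Az\perp r_{k-1}$,
$$\|r_k\|_2^2+\|z\|_2^2=\|r_{k-1}+Az\|_2^2=\|r_{k-1}\|_2^2+\kappa^2\|z\|_2^2. \tag{11}$$
On the other hand, $Az\in W_k$, while $z-r_{k-1}$ lies in the sum of $U_{k-1}$ and the span of the queries of phase $k$. Applying Lemma 4(i) in each layer and summing gives
$$\|r_k\|_2^2\ge\frac{\|Az\|_2^2}{32}\ge\frac{\|z\|_2^2}{128}. \tag{12}$$
By (11) and (12),
$$\|r_{k-1}\|_2^2\le\big(1+128(1-\kappa^2)\big)\|r_k\|_2^2\le e^{256(1-\kappa)}\|r_k\|_2^2.$$
Therefore
$$\|r_K\|_2\ge e^{-128(1-\kappa)K}\|g\|_2\ge\varepsilon^{5/8}\sqrt b. \tag{13}$$

**Two indistinguishable instances.** Apply Lemma 4 once more in each layer to obtain $W_{K+1}\perp U_K$, and choose unit vectors $w^l\in W_{K+1}^l$. Each layer component $r_K^l$ lies in $U_K$ and is orthogonal to $Q_K$. Extend $A$ in two ways by
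$$A_\pm r_K^l=\pm\kappa\|r_K^l\|_2\,w^{l-1},$$
and let $A_\pm$ vanish on the orthogonal complement of $Q_K+\operatorname{span}(r_K^1,\dots,r_K^N)$.

Both matrices are block-cyclic, have spectral norm at most $\kappa$, and agree with all answers given. Both vanish on $W_{K+1}$. Direct substitution shows that their solutions of (1) are
$$\beta_\pm=x_K+r_K+A_\pm r_K.$$

We check that both instances lie in $\mathcal C(n,N,\kappa)$. The vector $A_\pm\beta_\pm$ lies in $W_1\oplus\dots\oplus W_{K+1}$ and has Euclidean norm at most $\sqrt{\varepsilon b}/(1-\kappa)$. Apply Lemma 4(ii) and Cauchy–Schwarz, together with $b/h\le4m4^\ell$ and $m(K+1)\le d$. For large $\Lambda_0$, this gives
$$\|A_\pm\beta_\pm\|_\infty\le2\sqrt{\frac{d(K+1)}h}\,\frac{\sqrt{\varepsilon b}}{1-\kappa}\le4\cdot2^\ell dJ\sqrt\varepsilon\le4\Lambda^{-3/10}\ln\Lambda\le\frac12.$$
Since $\|g\|_\infty=\sqrt\varepsilon\le1/2$ and $\beta_\pm=g+A_\pm\beta_\pm$, we have $\|\beta_\pm\|_\infty\le1$.

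The protocol returns the same vector on both instances, whereas $\|\beta_+-\beta_-\|_2=2\kappa\|r_K\|_2$. By (13) and $N\le\varepsilon^{-1/20}$, its root-mean-square error on one of them is at least
$$\frac{\kappa\|r_K\|_2}{\sqrt n}\ge\frac{\varepsilon^{5/8}}{2\sqrt N}\ge\frac{\varepsilon^{13/20}}2>\varepsilon.$$
Hence $T^*>Km\ge cJ\ln\Lambda/\ln\ln\Lambda$. ∎
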